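\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{The number of candidates for the parameter in Tikhonov method,
and pseudooptimal choice from two data-adapted random measurements of the solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Tikhonov method for arbitrary noise of unknown level, with the parameter on a finite
geometric grid. Raus and H\"amarik proposed to compute a set of candidates, one of which is
pseudooptimal. For every operator $A$ we find the order of the smallest size of such a set, in the
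worst case over solution and noise, when a fixed number of linear functionals of the exact solution
may be measured in addition. Let $N$ be the number of grid intervals which carry spectrum of $A^*A$.
Without measurements, or with deterministic ones, the order is $N$. One random measurement lowers it
to $\sqrt N$, and two random measurements fixed in advance lower it to $\ln^2N$. Two random
measurements adapted to the data give a single pseudooptimal parameter; we construct them from a
space-filling curve. The random rules succeed with any prescribed probability less than one, and the
constants, including the pseudooptimality factor, may depend on this probability. The lower bounds
hold for arbitrary reconstruction methods.
\end{abstract}

\section{Introduction}

Let $H$ and $F$ be real Hilbert spaces, let $A\in{\cal L}(H,F)$, and let $u_*$ be the solution of
least norm of
\[
Au=f_*,\qquad f_*\in{\cal R}(A).
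\]
Nothing is assumed about the range or the kernel of $A$. Only a perturbed right-hand side $f\in F$
is available, and the noise $f-f_*$ is an arbitrary unknown vector. The Tikhonov approximations for
exact and for noisy data are
\[
u^+_\alpha=(\alpha I+A^*A)^{-1}A^*f_*,\qquad u_\alpha=(\alpha I+A^*A)^{-1}A^*f,
\]
and the error satisfies
\[
\n{u_\alpha-u_*}\le e_1(\alpha):=\n{u^+_\alpha-u_*}+\n{u_\alpha-u^+_\alpha}.
\]
The parameter is taken from the grid $\Omega=\{\alpha_j=\alpha_0q^j:\ 0\le j\le M\}$, $0<q<1$.
Following Raus and H\"amarik \cite{RH17}, we call $v\in H$ \emph{pseudooptimal with factor $t$} if
\begin{equation}\label{pseudo}
\n{v-u_*}\le t\,e_1^*,\qquad e_1^*:=\min_{\alpha\in\Omega}e_1(\alpha).
\end{equation}
The minimum of $e_1$ over the whole interval $[\alpha_M,\alpha_0]$ is at least $qe_1^*$, see
\cite{RH17}.

For an ill-posed problem, no parameter computed from $f$ alone is reliable for every noise
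\cite{Bak}. The response of \cite{RH17} was to ask for a set of candidates instead of one parameter.
It is proved there that the set $L_{min}$ of local minimizers of the quasi-optimality function
$\psi_Q(\alpha)=\alpha\n{du_\alpha/d\alpha}$ always contains a parameter satisfying (\ref{pseudo})
with a factor of order at most $\ln(\alpha_0/\alpha_M)$. This set is then restricted, and the final
choice is made by algorithms justified through experiments. The authors point out that further
information about the solution or the noise could help in this choice. Two questions remain. How
small can a reliable set of candidates be? And how much further information is needed to reduce it
to one element?

In this article we answer both questions for every operator, up to constant factors, when the
further information consists of the values of $m$ linear functionals at $u_*$. The operator enters
through one number only. Let $P(\cdot)$ be the spectral measure of $A^*A$ and put
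\begin{equation}\label{N}
N:=\#\{j\in\{1,\dots,M\}:\ P([\alpha_j,\alpha_{j-1}))\ne0\}.
\end{equation}
If the spectrum has no large gaps in $[\alpha_M,\alpha_0]$, then $N$ has the order
$\ln(\alpha_0/\alpha_M)$. The answer is given in Table~\ref{tab}; the precise statement is
Theorem~\ref{main}. All probabilities refer to the random choices of the rule, never to the solution
or the noise.

\begin{table}[ht]
\centering
\caption{Order $\ell(N)$ of the least number of candidates which, for every solution and every noise,
contain a pseudooptimal element with a prescribed probability}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline\noalign{\smallskip}
Measurements of the solution & $m=0$ & $m=1$ & $m=2$ & fixed $m\ge3$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
(D) deterministic & $N$ & $N$ & $N$ & $N$\\
(R) random, fixed in advance & $N$ & $\sqrt N$ & $\ln^2N$ & $1$\\
(A) random, adapted to the data & $N$ & $\sqrt N$ & $1$ & $1$\\
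\noalign{\smallskip}\hline
\end{tabular}
\end{table}

In the case (A), $m=2$, we obtain exactly one parameter, with a factor $t$ depending only on the
prescribed probability. Hence two is the least number of linear measurements which permits a
pseudooptimal parameter choice uniformly over operators, grids, solutions and noise.

The paper is organized as follows. Section 2 reviews earlier rules and states the main theorem. In
Section 3 we form $N+1$ candidates from minimizers of $\psi_Q$. In Section 4 this set is restricted
by Gaussian measurements. In Section 5 we choose a single parameter from two adapted measurements.
Section 6 shows that none of the orders in Table~\ref{tab} can be lowered.

\section{Rules for the choice of the regularization parameter}

\subsection{Earlier results}

If a bound $\delta\ge\n{f-f_*}$ is known, several rules are weakly quasioptimal \cite{RH07}: up to a
constant, their error is at most $\inf_\alpha[\n{u_\alpha^+-u_*}+\delta/(2\sqrt\alpha)]$. This
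quantity refers to the least favourable noise of size $\delta$, and it can be much larger than the
minimum of $e_1$. If the noise level is unknown, error estimates for heuristic rules rest on
conditions on the noise, either deterministic \cite{Ki,KiNe} or stochastic \cite{BaRe,Ja}. The
approach through sets of candidates \cite{RH17,RH20} needs no such condition.

Random measurements have been used for selection before. Ward \cite{Wa} showed that $O(\ln n)$
Gaussian functionals of an unknown vector single out a nearly best one among $n$ arbitrary
approximations. By a theorem of Indyk and Naor \cite{InNa}, the number $n$ can be replaced by the
doubling constant of the set of approximations. Bara\'nski, Gutman and \'Spiewak \cite{BGS} studied
the stable inversion of $m$ random functionals on a set of dimension less than $m$. The curve
$\alpha\mapsto u_\alpha$ has dimension at most two in the sense of Lemma~\ref{pack} below, a property
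known from the theory of ordered smoothers \cite{BeYa,Kn}. The entries $1$ in the last column of
Table~\ref{tab} are therefore to be expected, and we include them for completeness. Our subject is
the range $m\le2$, where the number of measurements does not exceed this dimension and the results
just quoted do not apply.

\subsection{Rules with several candidates and additional measurements}

A \emph{rule with $m$ measurements and $k$ candidates} knows $A$, $\Omega$ and $f$. It selects a
linear map $G:H\to\RR^m$, receives $y=Gu_*$, and returns at most $k$ elements of $H$. These may depend
measurably on $f$, on $y$ and on random choices of the rule, and they need not be Tikhonov
approximations. We distinguish three types of measurements.
\begin{itemize}
\item[(D)] $G$ is not random. Each of its components may depend on $f$ and on the values received
before.
\item[(R)] $G$ is random and is drawn as a whole without knowledge of $f$. Its distribution may
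depend on $A$ and $\Omega$.
\item[(A)] $G$ is random, and its distribution may also depend on $f$.
\end{itemize}
A random $G$ means a linear map from $H$ to the $\RR^m$-valued random variables, so on a
finite-dimensional subspace it is a random matrix. The \emph{Gaussian map} has $m$ independent white
noises as components; then $Gv$ is normal with mean $0$ and covariance $\n v^2I$. We write $|\cdot|$
for the Euclidean norm in $\RR^m$.

This kind of information includes an estimate of the noise level. Indeed, let $g$ be a white noise on
$F$. The single measurement $\ip{Au_*,g}$ reveals $\ip{f-f_*,g}$, which equals $\n{f-f_*}$ times a
standard normal variable.

A rule is \emph{$(t,p)$-reliable} if for all $u_*\in{\cal N}(A)^\perp$ and all $f\in F$, with
probability at least $p$, one of its candidates satisfies (\ref{pseudo}).

\begin{theorem}\label{main}
For each $p\in(0,1)$ there are constants $t_p$ and $C_p$ with the following property. Let $A$ and
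$\Omega$ be arbitrary with $N\ge2$, let $t\ge t_p$, and fix $m$ and the type of the measurements. Then
the least number $k$ of candidates of a $(t,p)$-reliable rule satisfies
\[
c\,\ell(N)\le k\le C_p\,\ell(N),
\]
where $\ell(N)$ is given by Table~\ref{tab} and $c>0$ depends only on $t,p,q,m$. For type (A) and
$m\ge2$ we have $k=1$. The upper bounds are attained with candidates $u_\alpha$, $\alpha\in\Omega$.
\end{theorem}

The proof is assembled at the end of Section 6.

\section{Minimum points of the function $\psi_Q(\alpha)$ in the gaps of the spectrum}

We have $\psi_Q(\alpha)=\alpha\n{(\alpha I+A^*A)^{-2}A^*f}$. We compare $u_\alpha$ with the spectral
cut-off approximation
\[
w_\alpha:=\int_{[\alpha,\infty)}\lambda^{-1}\,dP(\lambda)\,A^*f .
\]

\begin{lemma}\label{cut}
For all $\alpha>0$,
\[
\psi_Q(\alpha)\le e_1(\alpha),\qquad \n{u_\alpha-w_\alpha}\le2\psi_Q(\alpha),\qquad
\n{w_\alpha-u_*}\le2e_1(\alpha).
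\]
\end{lemma}

\begin{proof}
The first inequality is Lemma 1 of \cite{RH17}. Let $\chi$ be the indicator function of
$[\alpha,\infty)$. Treating $\lambda<\alpha$ and $\lambda\ge\alpha$ separately, we find
\[
\left|\frac1{\alpha+\lambda}-\frac{\chi(\lambda)}\lambda\right|\le\frac{2\alpha}{(\alpha+\lambda)^2},
\qquad 1-\chi(\lambda)\le\frac{2\alpha}{\alpha+\lambda},\qquad
\frac{\chi(\lambda)}\lambda\le\frac2{\alpha+\lambda}.
\]
The first of these gives the second assertion. The other two bound the terms of
\[
w_\alpha-u_*=-P([0,\alpha))u_*+\int_{[\alpha,\infty)}\lambda^{-1}\,dP(\lambda)\,A^*(f-f_*)
\]
by $2\n{u^+_\alpha-u_*}$ and $2\n{u_\alpha-u^+_\alpha}$ respectively.
\end{proof}

Cut the grid between $\alpha_{j-1}$ and $\alpha_j$ for each index $j$ counted in (\ref N). This splits
$\Omega$ into $N+1$ blocks. Let $L$ consist of one minimizer of $\psi_Q$ from each block.

\begin{theorem}\label{zero}
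The set $L$ has $N+1$ elements, and $\min_{\alpha\in L}\n{u_\alpha-u_*}\le4e_1^*$.
\end{theorem}

\begin{proof}
Let $e_1(\alpha)=e_1^*$, $\alpha\in\Omega$, and let $\beta\in L$ lie in the block of $\alpha$. Then
$w_\beta=w_\alpha$ and $\psi_Q(\beta)\le\psi_Q(\alpha)$. Lemma~\ref{cut} gives
$\n{u_\beta-u_*}\le2\psi_Q(\beta)+2e_1(\alpha)\le4e_1^*$.
\end{proof}

\section{Restricted set of the candidates}

In this section $X$ is any non-empty set of at most $n$ Tikhonov approximations, $n\ge2$, selected
with the help of $f$ only. For instance, the parameters may run through $L$ or $L_{min}$. We take
$m\in\{1,2,3\}$ and put
\[
\ell_1(n)=\sqrt n,\qquad \ell_2(n)=\ln^2n,\qquad \ell_3(n)=1 .
\]
The only property of Tikhonov method which we use here is the following one (compare
\cite[Lemma 5.2]{BeYa}).

\begin{lemma}\label{pack}
A closed ball of radius $R$ contains at most $1+4R^2/r^2$ Tikhonov approximations with mutual
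distances greater than $r$.
\end{lemma}

\begin{proof}
For $\alpha>\beta>\gamma$, both $u_\beta-u_\alpha$ and $u_\gamma-u_\beta$ are obtained by applying a
non-negative function of $A^*A$ to $A^*f$. Their inner product is therefore non-negative, and
\[
\n{u_\gamma-u_\alpha}^2\ge\n{u_\gamma-u_\beta}^2+\n{u_\beta-u_\alpha}^2 .
\]
If $i$ of the separated points lie in the ball, we order them by the parameter and obtain
$(i-1)r^2\le(2R)^2$.
\end{proof}

The size of the smallest error is unknown, so the candidates have to be tested at all scales. For
this purpose we use nested nets, as in \cite{HaMe}. Below, $r,r_0,s$ are integer powers of $2$. For
$r\ge\operatorname{diam}X$ let $X_r$ consist of one fixed point of $X$. For smaller $r$, extend
$X_{2r}$ to a maximal subset $X_r\subset X$ with mutual distances greater than $r$. Every point of $X$
is then within distance $r$ of $X_r$. A pair $I=(x_I,r_I)$ is called a \emph{node}, with centre $x_I$
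and radius $r_I$, if $x_I\in X_{r_I}$ and some other point of $X_{r_I}$ is within distance $4r_I$ of
$x_I$.

\begin{lemma}\label{nodes}
\begin{enumerate}
\item There are at most $130n$ nodes.
\item Let $x\in X_{r_0}$. Then either all points of $X$ are within distance $r_0$ of $x$, or there is
a node $(x,s)$ with $s\ge r_0$ such that no $x'\in X$ satisfies $r_0<\n{x'-x}\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Two distinct points at distance at most $4r$ cannot both lie in $X_{4r}$. Hence for each node
$(x,r)$ there is a point $z\in X_r\setminus X_{4r}$ with $\n{x-z}\le4r$. A given $z$ belongs to
$X_r\setminus X_{4r}$ for at most two values of $r$. For each of them Lemma~\ref{pack} leaves at most
$65$ possibilities for $x$.

2. Suppose that $x\in X_r$ and that $(x,r)$ is not a node. Some point of $X_{2r}\subset X_r$ is within
distance $2r$ of $x$, so $x\in X_{2r}$. Moreover, no $x'\in X$ satisfies $r<\n{x'-x}\le3r$, since a
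point of $X_r$ within distance $r$ of $x'$ would make $(x,r)$ a node. Apply this to $r=r_0,2r_0,\dots$
until a node $(x,s)$ is reached. If none is reached, the first alternative holds.
\end{proof}

The next lemma provides the order in which the nodes will be tested. For nodes $I,J$ put
\[
\kappa(I,J):=\left(\frac{r_I}{r_J+\n{x_I-x_J}}\right)^m .
\]
Up to a constant, this will bound the probability that $I$ is wrongly accepted when $J$ is the right
node.

\begin{lemma}\label{order}
The nodes can be linearly ordered so that $\sum_{I\preceq J}\kappa(I,J)\le C_0\ell_m(n)$ for every
node $J$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
It suffices to find, in every non-empty set $\cal T$ of nodes, a node $J$ with
\begin{equation}\label{last}
\sum_{I\in\cal T}\kappa(I,J)\le C_0\ell_m(n).
\end{equation}
We then put $J$ last, remove it and repeat, as in the smallest-last ordering of \cite{MaBe}.

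Arrange any subset of $X_r$ by the distance from a point $x\in H$. By Lemma~\ref{pack} the $i$-th
distance satisfies $d_i\ge r\sqrt{i-1}/2$, whence for every $s$
\begin{equation}\label{dist}
s+d_i\ge\tfrac12\sqrt{s^2+(i-1)r^2}.
\end{equation}

Let $m\le2$. Put $\nu=130n$ and let $n_r$ be the number of nodes of radius $r$ in $\cal T$. Choose $s$
so that $R:=s\sqrt{n_s}$ is maximal, and take $J$ uniformly at random among the $n_s$ nodes of radius
$s$ in $\cal T$. By (\ref{dist}) with $r=s$, for every $x\in H$
\[
\EE\,(s+\n{x-x_J})^{-m}\le\frac{2^m}{s^mn_s}\sum_{i=1}^{n_s}i^{-m/2}\le
\begin{cases}4/R,&m=1,\\ 4(1+\ln\nu)/R^2,&m=2.\end{cases}
\]
By the choice of $s$ we have $n_r\le\min(\nu,R^2/r^2)$, and $n_r=0$ for $r>R$. We use $n_r\le\nu$ for
$r\le R/\sqrt\nu$ and $n_r\le R^2/r^2$ for the other $r$. This gives
\[
\sum_{I\in\cal T}\left(\frac{r_I}R\right)^m\le
\begin{cases}4\sqrt\nu,&m=1,\\ 3+\ln\nu,&m=2.\end{cases}
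\]
So the mean of the left-hand side of (\ref{last}) is at most $16\sqrt\nu$ for $m=1$ and at most
$4(1+\ln\nu)(3+\ln\nu)$ for $m=2$. Hence some $J$ satisfies (\ref{last}).

For $m=3$ take a node $J$ of the largest radius $s$ in $\cal T$. By (\ref{dist}), the nodes of radius
$r\le s$ contribute at most $8r^3\sum_{i\ge0}(s^2+ir^2)^{-3/2}\le24r/s$, and the sum over $r$ is at
most $48$.
\end{proof}

Let $G$ be the Gaussian map. We allow a measurement error, so that $y=Gu_*+\eps$ with an unknown
non-random $\eps\in\RR^m$. For given $p\in(0,1)$ put
\[
K=\frac{10}{1-p},\qquad k_0=\left\lceil\frac{2(3K)^mC_0\,\ell_m(n)}{1-p}\right\rceil .
\]
The restricted set $X^*$ is formed in two steps.

1. A node $I$ is \emph{accepted} if $|Gx_I-y|\le Kr_I$.

2. The set $X^*$ consists of one arbitrary point of $X$ and of the centres of the first $k_0$ accepted
nodes in the order of Lemma~\ref{order} (of all accepted nodes, if there are fewer).

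\begin{theorem}\label{restrict}
The set $X^*$ has at most $k_0+1$ elements. For all $u_*$, $f$ and $\eps$, with probability at least
$p$,
\begin{equation}\label{eight}
\min_{v\in X^*}\n{v-u_*}\le8\Big(\min_{v\in X}\n{v-u_*}+|\eps|\Big).
\end{equation}
\end{theorem}

\begin{proof}
Denote the expression in brackets by $e$. If $e>0$, choose $r_0$ with $e\le r_0<2e$. If $e=0$, then
$u_*\in X$, and we choose $r_0$ so small that no other point of $X$ is within distance $4r_0$ of
$u_*$. In both cases it suffices to find in $X^*$ a point within distance $4r_0$ of $u_*$.

There is $x\in X_{r_0}$ with $\n{x-u_*}\le2r_0$. In the first alternative of Lemma~\ref{nodes} every
point of $X$ is good enough. Otherwise let $J=(x,s)$ be the node given by that lemma. Since
$\EE|Gx-y|\le2\sqrt3\,r_0+r_0\le5s$, the node $J$ is rejected with probability at most $5/K=(1-p)/2$.

Call a node $I$ \emph{bad} if $D:=\n{x_I-u_*}>4r_0$. For such a node $d:=\n{x_I-x}>2r_0$, so $d>s$ by
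Lemma~\ref{nodes}. Also $d\le D+2r_0\le3D/2$, and therefore $s+d\le3D$. The density of
$G(x_I-u_*)$ is at most $(2\pi D^2)^{-m/2}$, and a ball of radius $Kr_I$ has volume at most
$(2Kr_I)^m$. Hence
\[
\PP\{I\text{ is accepted}\}\le(Kr_I/D)^m\le(3K)^m\kappa(I,J).
\]
By Lemma~\ref{order} and Markov's inequality, the probability that at least $k_0$ accepted bad nodes
precede $J$ is at most $(1-p)/2$. Outside the two exceptional events, one of the first $k_0$ accepted
nodes is not bad.
\end{proof}

\section{Choice of the regularization parameter from two measurements}

Write $w_j=w_{\alpha_j}$ and $z_j=w_j-w_{j-1}$. The vectors $z_j$ are mutually orthogonal. With
$s_0=0$ and $s_j=s_{j-1}+\n{z_j}^2$ we therefore have
\[
\n{w_j-w_i}^2=|s_j-s_i| .
\]
The Gaussian map with $m=2$ sends the points $w_j$ to a planar Brownian path, which returns close to
its earlier positions again and again. We shall construct a map which sends them along a
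space-filling curve instead. The main point is that such a map can be linear and still bounded in
mean square on the whole of $H$.

Identify $\RR^2$ with $\mathbb C$ and let $h:\RR\to[0,1]^2$ be Moore's closed version of the Hilbert
curve \cite[Ch.~2]{Sa}. It is continuous and has period $1$. For every $n\ge0$ it maps the $4^n$
intervals $[i4^{-n},(i+1)4^{-n}]\subset[0,1]$ onto the $4^n$ distinct closed dyadic squares of side
$2^{-n}$, and it carries the uniform distribution on $[0,1]$ to the uniform distribution on the square.
If $4^{-n-1}<|x-x'|\le4^{-n}$, then $h(x)$ and $h(x')$ lie in squares of side $2^{-n}$ which have a
common point. It follows that
\begin{equation}\label{holder}
|h(x)-h(x')|^2\le32\,|x-x'|\qquad(x,x'\in\RR).
\end{equation}

If $s_M=0$, put $G=0$. Otherwise let $\theta_0=1/(4s_M)$, and draw $U\in[0,1]$ and
$\theta\in[\theta_0,2\theta_0]$ independently and uniformly. Define
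\begin{equation}\label{G}
S(s):=\theta^{-1/2}h(U+\theta s),\qquad
Gv:=\sum_{j:\,z_j\ne0}\frac{\ip{v,z_j}}{\n{z_j}^2}\,\big(S(s_j)-S(s_{j-1})\big).
\end{equation}
Then $G(w_j-w_i)=S(s_j)-S(s_i)$. Shifted space-filling curves are a known tool in nearest neighbour
search \cite{LLL}, where they serve to order points of a space along a line. Here the curve defines a
linear map, and the random dilation $\theta$ is used to bound this map.

\begin{lemma}\label{curve}
The map $G$ has the following properties.
\begin{enumerate}
\item $\EE|Gv|^2\le17^2\n v^2$ for all $v\in H$.
\item For every index $i$ and all $b,R>0$,
\[
\PP\{\text{there is $j$ with }\n{w_j-w_i}>R,\ |G(w_j-w_i)|\le b\}\le8b/R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both assertions are trivial if $s_M=0$, so let $s_M>0$.

1. Let $c_l$ be the Fourier coefficients of $h$. We start with Bernstein's classical argument. By
Parseval's identity and (\ref{holder}), $\sum_l4\sin^2(\pi lx)|c_l|^2\le32x$ for $x>0$. For $\mu>0$
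and $x=1/(3\mu)$ we have $4\sin^2(\pi lx)\ge3$ whenever $\mu\le|l|\le2\mu$. Hence
\begin{equation}\label{bern}
\sum_{\mu\le|l|\le2\mu}|l|\,|c_l|^2\le\frac{64}9\qquad(\mu>0).
\end{equation}
Let $\phi$ be the real step function equal to $\ip{v,z_j}/\n{z_j}^2$ on $(s_{j-1},s_j]$ and to zero
elsewhere. By Bessel's inequality, $\int\phi^2\le\n v^2$. Put
$\hat\phi(\xi)=\int\phi(s)e^{2\pi\mathrm i\xi s}ds$. Then $|\hat\phi|$ is even and
$\int_0^\infty|\hat\phi|^2\le\n v^2/2$.

For fixed $\theta$, the function $U\mapsto Gv$ is a finite linear combination of shifts of $h$. Its
$l$-th Fourier coefficient equals $2\pi\mathrm i\,l\,\theta^{1/2}c_l\,\hat\phi(l\theta)$. Parseval's
identity in $U$ and integration in $\theta$ give
\[
\EE|Gv|^2=4\pi^2\sum_{l\ne0}l^2|c_l|^2\int_{\theta_0}^{2\theta_0}\frac\theta{\theta_0}
|\hat\phi(l\theta)|^2\,d\theta
\le8\pi^2\sum_{l\ne0}|l|\,|c_l|^2\int_{|l|\theta_0}^{2|l|\theta_0}|\hat\phi(\xi)|^2\,d\xi .
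\]
We exchange sum and integral and use (\ref{bern}) with $\mu=\xi/(2\theta_0)$. The result is at most
$8\pi^2\cdot\frac{64}9\cdot\frac12\n v^2\le17^2\n v^2$.

2. The event is empty unless $R^2<s_M$. Fix $\theta$ and choose $n$ with
$4^{-n}\le\theta R^2<4^{1-n}$. If $\n{w_j-w_i}>R$, then $4^{-n}<\theta|s_j-s_i|\le1/2$. Modulo $1$, the
points $U+\theta s_i$ and $U+\theta s_j$ then lie in different ones of the $4^n$ intervals, so their
images under $h$ lie in different squares. The event therefore forces $h(U+\theta s_i)$ to be within
distance $b\sqrt\theta$ of the boundary of its square. Since this point is uniformly distributed, the
probability is at most $4\cdot2^nb\sqrt\theta\le8b/R$.
\end{proof}

Let $L'\subset\Omega$ be any non-empty set of candidates, for example $\Omega$, $L$ or $L_{min}$. Let
$y=Gu_*+\eps$, where $\eps$ is again an unknown non-random error. The parameter is chosen as follows.

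1. Find an index $\hat\jmath\in\{0,\dots,M\}$ which minimizes $|Gw_j-y|$.

2. Take for $\hat\alpha$ a minimizer of $\n{u_\alpha-w_{\hat\jmath}}$ over $\alpha\in L'$.

\noindent This rule contains no tuning constant.

\begin{theorem}\label{two}
For all $A$, $\Omega$, $u_*$, $f$, $\eps$ and all $a>0$, with probability at least $1-127a^{-2/3}$,
\[
\n{u_{\hat\alpha}-u_*}\le\min_{\alpha\in L'}\n{u_\alpha-u_*}+(4+2a)\,(e_1^*+|\eps|).
\]
In particular, for $L'=\Omega$ and $\eps=0$ the approximation $u_{\hat\alpha}$ is pseudooptimal with
factor $5+2a$ with at least this probability.
\end{theorem}

\begin{proof}
Put $e=e_1^*+|\eps|$ and let $e_1(\alpha_i)=e_1^*$. By Lemma~\ref{cut}, $\n{w_i-u_*}\le2e_1^*$. The
choice of $\hat\jmath$ gives
\[
|G(w_{\hat\jmath}-w_i)|\le2|Gw_i-y|\le Y:=2|G(w_i-u_*)|+2|\eps| ,
\]
and $\EE Y^2\le(68e)^2$ by the first part of Lemma~\ref{curve}. By its second part, for all $b,R>0$,
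\[
\PP\{\n{w_{\hat\jmath}-w_i}>R\}\le(68e/b)^2+8b/R .
\]
If $e>0$, take $R=ae$ and $b=10a^{1/3}e$; then the right-hand side is at most $127a^{-2/3}$. If $e=0$,
let $b\to0$ and then $R\to0$. In both cases $\n{w_{\hat\jmath}-u_*}\le(2+a)e$ with the stated
probability. Finally, for every $\alpha\in L'$,
\[
\n{u_{\hat\alpha}-u_*}\le\n{u_\alpha-w_{\hat\jmath}}+\n{w_{\hat\jmath}-u_*}
\le\n{u_\alpha-u_*}+2\n{w_{\hat\jmath}-u_*}.\qedhere
\]
\end{proof}

\begin{remark}
The vectors $z_j$ lie in ${\cal R}(A^*)$. So the two measurements (\ref G) can also be regarded as two
bounded linear functionals of the exact data $f_*$ or, since $f$ is known, of the noise.
\end{remark}

\section{Lower bounds for the number of candidates}

We construct data which admit many different explanations. Fix $0<\eta\le1/2$, let $d$ be the least
integer with $q^d\le\eta$, and put $n=\lfloor N/(2d+1)\rfloor$. Among the indices counted in (\ref N)
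take the smallest and then every $(2d+1)$-th. This gives $j_1<\dots<j_n$ with $j_{i+1}-j_i\ge2d+1$ and
$j_n+d\le M$. Choose a unit vector $\varphi_i$ in the range of $P([\alpha_{j_i},\alpha_{j_i-1}))$. The
vectors $\varphi_i$ are orthonormal, and their span $V$ is orthogonal to ${\cal N}(A)$. For
$\zeta\in\RR^n$ put
\[
x_\tau:=\sum_{i\le\tau}\zeta_i\varphi_i,\qquad1\le\tau\le n .
\]
Throughout this section the data and the solution have the form
\begin{equation}\label{family}
f=Ax_n,\qquad u_*=x_\tau+z,\quad z\in V .
\end{equation}

\begin{lemma}\label{small}
For the pair (\ref{family}),
\[
e_1^*\le2\n z+\Sigma_\tau,\qquad\Sigma_\tau:=\sum_{i=1}^n|\zeta_i|\,\eta^{|2(\tau-i)+1|}.
\]
\end{lemma}

\begin{proof}
Let $\beta=\alpha_{j_\tau+d}$ and $B=\beta(\beta I+A^*A)^{-1}$. Since $0\le B\le I$,
\[
e_1(\beta)=\n{Bu_*}+\n{(I-B)(x_n-u_*)}\le2\n z+\n{Bx_\tau}+\n{(I-B)(x_n-x_\tau)} .
\]
For $i\le\tau$ we have $\n{B\varphi_i}\le\beta/\alpha_{j_i}\le\eta^{2(\tau-i)+1}$. For $i>\tau$ we have
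$\n{(I-B)\varphi_i}\le\alpha_{j_i-1}/\beta\le\eta^{2(i-\tau)-1}$.
\end{proof}

We also need a version of the classical estimate for the area of the planar Wiener sausage (compare
\cite{Sp}). The steps may have different covariances, including degenerate ones.

\begin{lemma}\label{sausage}
Let $S_0,\dots,S_n$ be points of $\RR^2$ with independent centred Gaussian increments, and let
$\EE|S_n-S_0|^2\le W$, where $W>0$. Then the union of the discs of radius $b$ about these points has
expected area at most
\[
\frac{16\pi W}{\ln(1+2W/b^2)} .
\]
\end{lemma}

\begin{proof}
We may assume $S_0=0$. Put $s_i=\EE|S_i|^2\le W$. Joining linear images of independent planar Brownian
motions, we realize $S_i=Y(s_i)$, where $Y$ is a continuous process on $[0,2W]$ with independent
centred Gaussian increments and $\EE|Y(s)-Y(s')|^2=|s-s'|$. An increment over a time $s$ has covariance
at most $sI$. Its length is therefore at most $b$ with probability at least
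$1-e^{-b^2/(2s)}\ge b^2/(b^2+2s)$.

Let $\Theta(y)$ be the time which $Y$ spends within distance $2b$ of $y\in\RR^2$. Conditioning on the
first index $i$ with $|S_i-y|\le b$, we get
\[
\EE\,\Theta(y)\ge\PP\{\min_i|S_i-y|\le b\}\int_0^W\frac{b^2\,ds}{b^2+2s}
=\PP\{\min_i|S_i-y|\le b\}\,\frac{b^2}2\ln\Big(1+\frac{2W}{b^2}\Big).
\]
It remains to integrate over $y$ and to use $\int\Theta(y)\,dy=2W\cdot4\pi b^2$.
\end{proof}

\begin{theorem}\label{lower}
Let $t\ge1$, $0<p<1$ and $N\ge2$. The number $k$ of candidates of a $(t,p)$-reliable rule satisfies the
following estimates, where $c>0$ depends only on $t,p,q,m$.
\begin{enumerate}
\item For any number $m\ge0$ of measurements of type (D), $k\ge cN$.
\item For one measurement of type (R) or (A), $k\ge c\sqrt N$.
\item For two measurements of type (R), $k\ge c\ln^2N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $k\ge1$, it suffices to prove the estimates for large $n$, with $n$ in place of $N$.

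\emph{Assertion 1.} Take $\eta=1/(20t)$ and $\zeta_i=2^i$. Run the rule on $f=Ax_n$ and give the value
$0$ for each measurement. Let $\Pi$ be the orthogonal projection in $V$ whose kernel is the common
kernel in $V$ of the $m$ functionals so obtained. Its rank is at most $m$. For each solution
$u_*=x_\tau-\Pi x_\tau$ the given values are the true ones, so the distribution of the candidates is
the same for all $\tau$.

We have $2^{-\tau}\n{\Pi x_\tau}\le\sum_{i\le\tau}2^{i-\tau}\n{\Pi\varphi_i}$. Young's convolution
inequality gives
\[
\sum_\tau4^{-\tau}\n{\Pi x_\tau}^2\le4\sum_i\n{\Pi\varphi_i}^2\le4m .
\]
So at least $n-4m/\eta^2$ indices $\tau$ satisfy $\n{\Pi x_\tau}\le\eta2^\tau$. For them
Lemma~\ref{small} yields
\begin{equation}\label{est1}
e_1^*\le\eta2^\tau\Big(2+\frac1{1-\eta^2/2}+\frac2{1-2\eta^2}\Big)\le6\eta2^\tau .
\end{equation}
A pseudooptimal candidate must then lie within distance $(6t+1)\eta2^\tau<2^{\tau-1}$ of $x_\tau$.
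These balls are disjoint, because $\n{x_\tau-x_\sigma}\ge2^\tau$ for $\sigma<\tau$. Each of them
contains a candidate with probability at least $p$. Hence $k\ge p\,(n-4m/\eta^2)$.

\smallskip
In the other two parts we take $\eta=1/2$, so that the powers of $\eta$ in $\Sigma_\tau$ have sum at
most $4/3$. We use the averaging principle of Bakhvalov and Yao: the pair (\ref{family}) is drawn at
random, independently of the rule, and the overall probability of success is still at least $p$. We
bound this probability from above for each fixed outcome of the random choices of the rule. The
restriction of $G$ to $V$ is then a fixed matrix. In assertion 2 this holds because $f$ is not random,
and in assertion 3 because $G$ does not depend on $f$. We may assume that this matrix has rank $m$;
otherwise we replace it by a matrix of rank $m$ from whose values $y$ can be computed. The index $\tau$
is uniform on $\{1,\dots,n\}$, the variables $\xi_i$ are standard normal, and all variables drawn are
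independent. We write $S_\sigma=Gx_\sigma$ and $R=5tK$, where $K\ge1$ will be chosen.

\smallskip
\emph{Assertion 2.} Take $\zeta_i=1$ and $z=n^{-1}\sum_\sigma\xi_\sigma x_\sigma$. Then
$\EE\n z^2\le1$. We have $y=S_\tau+Gz$, where $Gz$ is normal with variance
$\omega^2=n^{-2}\sum_\sigma S_\sigma^2>0$. Thus $\EE y^2=(n+1)\omega^2$. Outside an event of
probability at most $2/K^2$,
\begin{equation}\label{est2}
\n z\le K,\qquad e_1^*\le4K,\qquad|y|\le K\omega\sqrt{2n}.
\end{equation}
In this case a pseudooptimal candidate lies within distance $R$ of $x_\tau$. Since
$\n{x_\tau-x_\sigma}^2=|\tau-\sigma|$, for each $y$ there are at most $k(4R^2+1)$ indices $\tau$ with a
candidate so close to $x_\tau$. The joint density of $(\tau,y)$ is at most $1/(n\omega\sqrt{2\pi})$.
Integrating over the interval for $y$ in (\ref{est2}), we obtain
\[
p\le\frac2{K^2}+\frac{2K(4R^2+1)\,k}{\sqrt n}.
\]
The choice $K=2/\sqrt p$ gives $k\ge c\sqrt n$.

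\smallskip
\emph{Assertion 3.} Now the $\zeta_i$ are standard normal too, and the size of $z$ is random. Let $r$
be uniform on the set $\Lambda$ of powers of $2$ in $[1,n^{1/4}]$, so that
$\#\Lambda\ge\frac14\log_2n$. Put $z=rn^{-1/2}\sum_i\xi_i\varphi_i$. After an invertible linear change
of $y$, the vectors $\gamma_i=G\varphi_i\in\RR^2$ satisfy $\sum_i\gamma_i\gamma_i^T=nI$. Then
\[
y=S_\tau+rZ,\qquad S_\sigma=\sum_{i\le\sigma}\zeta_i\gamma_i,\qquad\sum_i|\gamma_i|^2=2n,
\]
where $Z$ is standard normal in $\RR^2$ and independent of $(\zeta,\tau,r)$. The candidates are
functions of $(\zeta,y)$. Fix an integer $T\ge8R^2$ and a number $0<\rho<1$. We exclude three events.

(a) \emph{One of the inequalities $\n z\le Kr$, $|Z|\le K$, $\Sigma_\tau\le K$ fails.} By Markov's
inequality this has probability at most $5/K$. Outside (a) we have
\begin{equation}\label{est3}
e_1^*\le4Kr,
\end{equation}
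and a pseudooptimal candidate lies within distance $Rr$ of $x_\tau$.

(b) \emph{There is $\sigma$ with $|\sigma-\tau|>Tr^2$ and $\n{x_\sigma-x_\tau}\le2Rr$.} Then one of the
two numbers $\n{x_{\tau\pm Tr^2}-x_\tau}^2$ is defined and is at most $Tr^2/2$. Given $(\tau,r)$, each
of them is a sum of $Tr^2$ squares of standard normal variables. By Chebyshev's inequality, (b) has
probability at most $16/T$.

(c) \emph{There is $\sigma$ with $|\sigma-\tau|\le Tr^2$ and $|y-S_\sigma|\le\rho r$.} Let $W_\tau$ be
the sum of $|\gamma_i|^2$ over $\tau-Tr^2<i\le\tau+Tr^2$. For fixed $r$, its mean over $\tau$ is at
most $4Tr^2$. Given $(\zeta,\tau,r)$, the density of $y$ is at most $1/(2\pi r^2)$. We apply
Lemma~\ref{sausage} to the points $S_\sigma$, $|\sigma-\tau|\le Tr^2$, with $W=W_\tau+r^2$ and
$b=\rho r$. It shows that (c) has probability at most $8(4T+1)/\ln(1+2/\rho^2)$.

Choose first $K$, then $T$, then $\rho$, depending only on $t$ and $p$, so that the three bounds have
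sum at most $p/2$.

Now fix $(\zeta,y)$. Call a pair $(\tau,r)$ \emph{regular} if $|y-S_\tau|\le Kr$ and neither (b) nor
(c) holds. Say that a candidate $v$ \emph{serves} the pair if $\n{v-x_\tau}\le Rr$. If the rule succeeds
outside the excluded events, then the true pair is regular and is served.

Suppose that $v$ serves two regular pairs $(\tau,r)$ and $(\tau',r')$ with $r'\le r$. Then
$\n{x_\tau-x_{\tau'}}\le2Rr$. Since (b) fails for $(\tau,r)$, we get $|\tau-\tau'|\le Tr^2$. Since (c)
also fails, we get
\[
\rho r<|y-S_{\tau'}|\le Kr' .
\]
So the regular pairs served by $v$ have at most $D:=1+\log_2(K/\rho)$ different values of $r$, and at
most $2Tr^2$ values of $\tau$ for each $r$. Given $\zeta$, the joint density of $(\tau,r,y)$ is at most
$1/(2\pi r^2n\,\#\Lambda)$. Its sum over all served regular pairs is therefore at most
$kDT/(\pi n\,\#\Lambda)$.

Regular pairs exist only if $y$ is within distance $Kn^{1/4}$ of one of the points $S_\sigma$. By
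Lemma~\ref{sausage} with $W=2n$, the set of such $y$ has expected area at most
$32\pi n/\ln(1+4\sqrt n/K^2)$. Integrating over $y$ and $\zeta$, we arrive at
\[
p\le\frac p2+\frac{32\,kDT}{\#\Lambda\cdot\ln(1+4\sqrt n/K^2)} .
\]
For large $n$ this gives $k\ge c\ln^2n$.
\end{proof}

\begin{remark}
If ${\cal R}(A)\ne F$, an accurate noise level does not change these orders. Fix $\vartheta>0$ and
suppose that the rule also receives a number $\delta$ with
$\n{f-f_*}\le\delta\le(1+\vartheta)\n{f-f_*}$, and has to be reliable for every such $\delta$. In each
of the three constructions there is a constant $D_0$ such that $\n{Ax_n-f_*}\le D_0$ outside an event of
probability at most $p/4$. Choose $D_1>D_0$ with $D_1+D_0\le(1+\vartheta)(D_1-D_0)$. As $A^*$ is not
bounded below, there is $g\in F$ with $\n g=D_1$ and $\n{A^*g}\le\eta\alpha_M/2$. For the data
$f=Ax_n+g$ the constant $\delta=D_1+D_0$ is admissible outside that event, and it carries no
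information. The added noise increases $e_1^*$ by at most $\eta/2$, so the final bounds in
(\ref{est1}), (\ref{est2}), (\ref{est3}) remain valid. The rest of the proof is unchanged.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}]
For $m=0$ the three types coincide. The lower bounds follow from Theorem~\ref{lower} and from $k\ge1$.
Theorem~\ref{zero} gives the upper bounds of order $N$, with factor $4$. Theorem~\ref{restrict}, applied
to $X=\{u_\alpha:\alpha\in L\}$ with $n=N+1$, gives the remaining entries of row (R) and the entry
$m=1$ of row (A), with factor $32$; for $m>3$ only three measurements are used. Theorem~\ref{two} with
$a=(127/(1-p))^{3/2}$ gives $k=1$ for type (A) and $m\ge2$. Thus we may take $t_p=\max(32,5+2a)$.
\end{proof}

We close with a summary. From the data alone, a set of candidates which is reliable for all noise must
in the worst case have size of order $N$, and the minimizers of $\psi_Q$ on the spectral blocks attain
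this order. One random measurement of the solution replaces $N$ by $\sqrt N$, and two measurements
adapted to the data settle the choice. Our constants are not optimized, and we have not tested the
rules numerically. Theorem~\ref{two} compares the error with $e_1^*$. We do not know whether two
adapted measurements also suffice for the smaller quantity $\min_{\alpha\in\Omega}\n{u_\alpha-u_*}$.

\end{document}
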